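# On the number of interruptions in process move programming when the polytope is full-dimensional

Claude

*Autonomous unpublished manuscript*

**Abstract**

The facets of the process move program polytope were studied by Kerivin and Sirdey under the assumption that it is full-dimensional. We determine how many interruptions this assumption leaves unavoidable. With one resource, feasible initial and final states and $n$ moves, the worst case is exactly $\lfloor n/5\rfloor+\lfloor (n+1)/5\rfloor$. More generally, suppose that every program with at most $k$ migrations is admissible, where $k\ge 2$. Then an admissible program with at most $2n/(2k+1)$ interruptions can be found in quadratic time. The constant is best possible for every $k\ge 2$, and the rounded bound is attained for all $n\ge 2k$ when $k\ge 5$. Unless P = NP, no polynomial algorithm improves this guarantee by more than an absolute constant factor, even on instances that need no interruption.

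## 1 Introduction

In the *process move programming problem* (*PMP problem*), each of a given set of processes has to be transferred from one processor to another. A process is either migrated, which requires room on its target, or interrupted, in which case it is stopped before all the migrations and restarted after them. No processor may ever be overloaded.

Formally, $U$ is a set of $p$ processors and $M$ a set of $n$ moves. A move $m$ has a weight $w_m>0$, a source $s_m$ and a target $t_m\ne s_m$, so the moves are the arcs of a directed multigraph on $U$. Let $S(u)$ and $T(u)$ be the sets of moves leaving and entering $u$, and let $E(u)=S(u)\cup T(u)$. If $K_u\ge0$ is the initial remaining capacity of $u$, we call $C_u=K_u+w(S(u))$ its *capacity*. A set $X\subseteq E(u)$ *fits* on $u$ if $w(X)\le C_u$. The initial and final states are always assumed feasible, that is, both $S(u)$ and $T(u)$ fit on $u$.

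A *program* $[m_1,\dots,m_r]$ migrates the listed moves in this order and interrupts the others. At any stage, $u$ *holds* the moves of $T(u)$ already migrated and the non-interrupted moves of $S(u)$ not yet migrated. The program is *admissible* if these sets always fit. It is encoded by the 0/1 vector $\delta$ in which $\delta_{mm}=1$ when $m$ is interrupted, and $\delta_{mm'}=1$ when $m$ and $m'$ are both migrated, in this order. The *process move program polytope* $P^M_{\rm PMP}$ is the convex hull of the vectors of admissible programs. The *partial linear ordering polytope* $P^n_{\rm PLO}$ is the convex hull of the vectors of all programs.

Kerivin and Sirdey [7] show that $P^M_{\rm PMP}$ is full-dimensional exactly when all programs with two migrations are admissible, and they assume this from then on. The condition concerns programs that interrupt almost everything. We ask what it implies about programs that interrupt as little as possible.

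Let $\tau$ be the least number of interruptions in an admissible program. Call an instance *$k$-admissible* if every program with at most $k$ migrations is admissible. Let $f(n,k)$ be the largest value of $\tau$ over the $k$-admissible instances with $n$ moves. Our main results are that
$$f(n,k)\le\left\lfloor\frac{2n}{2k+1}\right\rfloor\quad(k\ge2)\qquad\text{and}\qquad f(n,2)=\left\lfloor\frac n5\right\rfloor+\left\lfloor\frac{n+1}5\right\rfloor .$$
The first bound is attained whenever it is even, and for all $n\ge 2k$ when $k\ge5$.

The closest earlier work is that of Sirdey, Carlier, Kerivin and Nace [8], who prove the PMP problem strongly NP-hard and solve the acyclic and equal-weight cases. A branch-and-cut algorithm is given in [9]. Related models, in which items may make intermediate stops, are studied in [2, 5]. For arbitrary weights we know of no earlier guarantee beyond the elementary bound $\tau\le n/2$, obtained by keeping an acyclic set of moves.

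Section 2 relates $k$-admissibility to the facets of [7]. The upper bound is proved in Section 3. Section 4 deals with sharpness and derives the worst-case gap of the cover formulation of [7]. Section 5 gives a matching hardness result, up to a constant factor.

## 2 Locally admissible instances

### 2.1 Basic properties

We regard the capacities $C_u$ as the data of an instance. Deleting a move leaves them unchanged unless otherwise stated. Interrupting further moves of an admissible program only shrinks the held sets, so it preserves admissibility.

**Lemma 1** *An instance is $k$-admissible if and only if, for each $u\in U$, every subset of $E(u)$ with at most $k$ elements fits on $u$.*

*Proof.* Let $X\subseteq E(u)$ with $|X|\le k$. In a program that migrates $X\cap T(u)$, then $X\cap S(u)$, and nothing else, $u$ holds $X$ at some stage. This proves necessity. Conversely, in a program with at most $k$ migrations no processor holds more than $k$ moves. □

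In particular, an instance is $k$-admissible if no move of $E(u)$ weighs more than $C_u/k$, for every $u$. We will also use the familiar decomposition into strong components (see [8]).

**Lemma 2** *Deleting all moves that join distinct strong components does not change $\tau$. Hence $\tau$ is the sum of its values on the strong components.*

*Proof.* Deleting moves cannot increase $\tau$. Conversely, number the components $D_1,D_2,\dots$ so that each move between two of them goes to the one of smaller index. For $i=1,2,\dots$, migrate the moves leaving $D_i$ and then run an admissible program for $D_i$. A processor $u$ of $D_i$ holds a subset of $S(u)$ before this program and a subset of $T(u)$ after it. During the program it holds only moves internal to $D_i$. □

### 2.2 Relation with the facets

The levels $k=2,3,4$ can be read off the polytope. The *extended transitivity inequalities* are
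$$\delta_{m_1m_2}+\delta_{m_2m_3}-\delta_{m_1m_3}+\delta_{m_2m_2}\le1,$$
for distinct moves $m_1,m_2,m_3$. The *bicycle inequalities* [7, inequality (11)] are indexed by two moves $i_0,j_0$ and two disjoint nonempty sets $I,J$ of other moves.

**Proposition 1** *Let $n\ge4$. The instance is*

*i) 2-admissible if and only if $P^M_{\rm PMP}$ is full-dimensional,*

*ii) 3-admissible if and only if $P^M_{\rm PMP}$ is full-dimensional and all extended transitivity inequalities define facets,*

*iii) 4-admissible if and only if $P^M_{\rm PMP}$ is full-dimensional and all bicycle inequalities define facets.*

*Proof.* Statement i) is [7, Proposition 1]. Assume full dimension. By [7, Proposition 6], an extended transitivity inequality defines a facet if all programs with three migrations are admissible, and only if $[m_1,m_2,m_3]$ is admissible. This gives ii). By [7, Proposition 10], a bicycle inequality defines a facet if all programs with four migrations are admissible, and only if $[j,i_0,j_0,i]$ is admissible for all $i\in I$ and $j\in J$. Taking singletons for $I$ and $J$ gives iii). □

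## 3 Programs with few interruptions

### 3.1 Two greedy procedures

The first procedure relies on conservation of weight, as does the elementary greedy bound for the stock size problem [6]. It needs no admissibility assumption.

**Proposition 2** *Every instance satisfies $\tau\le p$.*

*Proof.* For each $u$ with $T(u)\neq\emptyset$, interrupt a heaviest move of $T(u)$, and let $\omega_u$ be its weight. Then migrate moves in any order, as long as one can be migrated without overload. Suppose that a nonempty set $R$ of moves remains.

Let $u$ be the target of some $m\in R$. Since $m$ cannot be migrated,
$$w(T(u))-\omega_u-w(R\cap T(u))+w(R\cap S(u))+w_m>C_u\ge w(T(u)).$$
As $w_m\le\omega_u$, we get $w(R\cap S(u))>w(R\cap T(u))$. For all other processors the weak inequality is trivial. Summing over $U$ gives $w(R)>w(R)$, a contradiction. □

The second procedure counts moves instead of weighing them. A *labelled instance* is an instance with integers $k_u\ge0$ such that every subset of $E(u)$ with at most $k_u$ elements fits on $u$. A *core* is a strongly connected labelled instance, with at least two processors, in which $|S(u)|\ge k_u$ and $|T(u)|\ge k_u$ for all $u$. Its *excess* is
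$$e=n-\sum_{u\in U}k_u\ge0 .$$

The next proof adapts the arborescence construction of Euler tours due to van Aardenne-Ehrenfest and de Bruijn [1]. Euler tours also underlie the equal-weight case in [8].

**Proposition 3** *A core of excess $e$ satisfies $\tau\le e+1$.*

*Proof.* Choose a processor $r$ and a spanning arborescence directed away from $r$. For $u\ne r$, let $m_u$ be the move of the arborescence that enters $u$. Put $h_u=k_u$ for $u\neq r$ and $h_r=\max\{k_r-1,0\}$.

Keep $h_u$ moves of each set $T(u)$, including $m_u$ whenever $u\ne r$ and $h_u\ge1$. Interrupt the other moves, of which there are at most $e+1$. Now migrate kept moves without overload for as long as possible, subject to one rule: $m_u$ must wait for all other kept moves of $T(u)$. Let $R$ be the set of kept moves that remain.

If $R\cap T(u)\ne\emptyset$, the rule allows some move of this set, so that move must be blocked by the capacity of $u$. Hence $u$ holds at least $k_u$ moves, that is,
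$$h_u-|R\cap T(u)|+|R\cap S(u)|\ge k_u. \tag{1}$$
It follows that $|R\cap S(u)|\ge|R\cap T(u)|$ for every $u\in U$. Both sides sum to $|R|$, so
$$|R\cap S(u)|=|R\cap T(u)|\qquad\text{for all }u\in U. \tag{2}$$
If $R\cap T(r)$ were nonempty, we would have $h_r=k_r-1$, and (1) would contradict (2). So $R\cap T(r)=\emptyset$.

Suppose that $R\cap T(v)=\emptyset$ and that $u$ is a child of $v$. By (2), $m_u\notin R$. Therefore either $h_u=0$ or $m_u$ has been migrated, and in both cases $R\cap T(u)=\emptyset$. Induction along the arborescence gives $R=\emptyset$. □

### 3.2 Reduction to cores

**Lemma 3** *From a $k$-admissible instance with $n$ moves one can construct cores $D_1,\dots,D_\ell$ ($\ell\ge 0$) on disjoint subsets of $U$, with labels at most $k$, such that*

*i) admissible programs for the cores extend to an admissible program for the instance with no further interruption,*

*ii) $n\ge\sum_{i=1}^{\ell}(kp_i+e_i)$, where $D_i$ has $p_i$ processors and excess $e_i$.*

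*Proof.* By Lemma 1 we may start with all labels equal to $k$. Apply the following operations as long as one of them deletes a move.

a) If $|S(u)|<k_u$ and $m\in T(u)$, delete $m$, decrease $C_u$ by $w_m$ and decrease $k_u$ by one.

b) If $|T(u)|<k_u$ and $m\in S(u)$, delete $m$, decrease $C_u$ by $w_m$ and decrease $k_u$ by one.

c) Delete all moves that join distinct strong components.

Consider a). Before the operation, $S(u)\cup\{m\}$ fits on $u$, because it has at most $k_u$ elements. So does $T(u)$, and so does $m$ together with any $k_u-1$ or fewer other moves of $E(u)$. Hence the result is a labelled instance with feasible initial and final states. An admissible program for it extends to the previous instance by migrating $m$ first, since the capacity removed from $u$ is exactly that occupied by $m$.

Operation b) is symmetric, with $m$ migrated last. Operation c) is handled by the proof of Lemma 2.

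At the end, let the $D_i$ be the strong components that contain a move. Each of their processors has an entering move and a leaving move. Since neither a) nor b) applies, they are cores, and i) holds.

Operations a) and b) have deleted $\sum_{u\in U}(k-k_u)$ moves, and $D_i$ has $e_i+\sum_{u\in D_i}k_u$ moves. Adding these numbers gives ii). □

We can now prove the upper bound.

**Proposition 4** *Let $k\ge2$. Every $k$-admissible instance has an admissible program with at most*
$$\min\left\{p,\ \frac{2n}{2k+1}\right\}$$
*interruptions, which can be found with $O(n^2)$ arithmetic operations. If $n<2k$, then $\tau=0$.*

*Proof.* Apply Lemma 3. Propositions 2 and 3 give an admissible program for $D_i$ with $q_i\le\min\{p_i,e_i+1\}$ interruptions. Put
$$\sigma_i=2(kp_i+e_i)-(2k+1)q_i .$$
Since $p_i\ge\max\{2,q_i\}$ and $e_i\ge\max\{0,q_i-1\}$, we have
$$\sigma_i\ge 2k-1\ \text{ if }q_i\le1,\qquad \sigma_i\ge q_i-2\ \text{ if }q_i\ge2. \tag{3}$$
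Lemma 3 ii) then gives
$$2n-(2k+1)\sum_i q_i\ \ge\ \sum_i\sigma_i\ \ge\ 0. \tag{4}$$
Also $\sum_i q_i\le\sum_ip_i\le p$, so the bound follows from Lemma 3 i). If $n<2k$, Lemma 3 ii) shows that there is no core.

Processors without moves can be ignored. There are at most $n$ reduction steps and at most $n$ greedy steps, and each takes $O(n)$ operations. □

By Proposition 1, full dimension therefore implies $\tau\le 2n/5$. If in addition all extended transitivity inequalities define facets, then $\tau\le 2n/7$. If all bicycle inequalities do, then $\tau\le 2n/9$. We show next that these three constants are best possible.

## 4 Worst-case instances

### 4.1 The extremal function

**Lemma 4** *There are $k$-admissible instances with*

*i) $2k$ moves and $\tau\ge1$, for $k\ge2$,*

*ii) $2k+1$ moves and $\tau\ge2$, for $k\ge2$,*

*iii) $3k+2$ moves and $\tau\ge3$, for $k\ge5$.*

*Proof.* In each instance below, $C_u=w(S(u))=w(T(u))$, and this number is $k$ times the largest weight in $E(u)$. The instances are thus $k$-admissible.

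i) Take two processors with $k$ unit moves in each direction. Both are full, so no migration is possible without an interruption.

ii) Take two processors of capacity $k(k+1)$, with $k$ heavy moves of weight $k+1$ in one direction and $k+1$ moves of weight $k$ in the other. Suppose that an admissible program has exactly one interruption. As $k\ge2$, it migrates a heavy move $m$. The sets held by $s_m$ just before this migration and by $t_m$ just after it both contain $m$, and their sizes add up to $2k+1$. One of them has at least $k+1$ elements and so weighs more than $k(k+1)$, a contradiction.

iii) Take three processors $x,y,z$ with $C_x=C_z=k(k+1)^2$ and $C_y=k^2(k+1)$, and the following moves.

| direction | number | weight | type |
|---|---|---|---|
| $z\to x$ | $k$ | $(k+1)^2$ | heavy |
| $x\to y$ | $k$ | $k(k+1)$ | medium |
| $x\to z$ | $1$ | $k(k+1)$ | medium |
| $y\to z$ | $k+1$ | $k^2$ | light |

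Suppose that an admissible program has exactly two interruptions, $h$ of which are heavy. Consider its $(3-h)$-th migration of a heavy move. Let $Z$ be the set held by $z$ just before it, and let $X$ and $Y$ be the sets held by $x$ and $y$ just after it. Then $|X|+|Y|+|Z|=3k+1$.

The set $X$ contains a heavy move and no light one, so $|X|\le k$. The set $Z$ contains $k-2$ heavy moves, and $3k^2>2(k+1)^2$ for $k\ge5$, so $|Z|\le k$. Hence $|Y|\ge k+1$, which is possible only if all moves of $Y$ are light.

Thus no move from $x$ to $y$ has been migrated yet. So $X$ contains at least $k-(2-h)$ medium moves, besides its $3-h$ heavy ones. This contradicts $|X|\le k$. □

The next lemma will show that instance iii) has no counterpart for $k=2$.

**Lemma 5** *A core with three processors, excess 2 and labels at most 2 satisfies $\tau\le2$.*

*Proof.* Suppose that $\tau\ge3$. Since $w(E(u))\le2C_u$, the following holds for each $u$.

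$(*)$ Whenever $E(u)$ is split into two parts, one of them fits on $u$.

Call a pair of processors *locked* if the instance formed by the moves between them needs an interruption. If the moves between $u$ and $v$ fit together on $u$, the pair is not locked, as those entering $u$ can be migrated first. Any two pairs share a processor, so by $(*)$ at most one pair is locked.

Call $u$ *small* if $|S(u)|\le2$ or $|T(u)|\le2$. Two interruptions then destroy all cycles through $u$, so by Lemma 2 the other two processors form a locked pair. Hence at most one processor is small. Since $n=\sum_u k_u+2\le8$, exactly one is. Call it $x$, and call the others $y$ and $z$. We have
$$k_x+6\le|T(x)|+|T(y)|+|T(z)|=n=k_x+k_y+k_z+2\le k_x+6,$$
and likewise with $S$ in place of $T$. Therefore $k_y=k_z=2$ and $|S(x)|=|T(x)|=k_x$, and each of $y,z$ has exactly three entering and three leaving moves.

If $\lambda$ moves go from $y$ to $z$, then $3-\lambda$ go from $y$ to $x$ and $3-\lambda$ go from $x$ to $z$. Match the moves of the last two kinds in pairs. A *route* from $y$ to $z$ is such a pair or a direct move. This gives three routes $a_1,a_2,a_3$ from $y$ to $z$, and in the same way three routes $b_1,b_2,b_3$ from $z$ to $y$. The six routes partition the moves.

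A direct route is *performed* by migrating it and *cancelled* by interrupting it. A pair is performed by migrating its move leaving $x$ and then its move entering $x$. It is cancelled by interrupting the former and migrating the latter at the very beginning. A cancellation thus costs one interruption, and $x$ never holds more than $k_x$ moves. Each route has one move in $E(y)$ and one in $E(z)$, so we may speak of routes being held by, or fitting on, $y$ or $z$.

By $(*)$, either $\{a_1,a_2,b_1\}$ or $\{a_3,b_2,b_3\}$ fits on $z$. In the first case, cancel $b_2,b_3$ and perform $a_1,a_2,b_1,a_3$ in this order. In the second, cancel $a_1,a_2$ and perform $b_1,a_3,b_2,b_3$. Apart from the triple known to fit, every set held by $u\in\{y,z\}$ has at most two elements or is contained in $S(u)$ or in $T(u)$. The program is admissible, a contradiction. □

**Proposition 5** *Let $k\ge2$ and $q=\lfloor 2n/(2k+1)\rfloor$. Then $q-1\le f(n,k)\le q$. Moreover,*

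*i) $f(n,k)=q$ if $q$ is even,*

*ii) $f(n,k)=q$ if $k\ge5$ and $n\ge2k$,*

*iii) $f(n,2)=\lfloor n/5\rfloor+\lfloor(n+1)/5\rfloor$ for all $n$.*

*Proof.* The upper bound $q$ is Proposition 4. Disjoint unions preserve $k$-admissibility and add the values of $\tau$. An instance can also be padded with moves between two new processors of large capacity.

Taking $\lfloor q/2\rfloor$ copies of instance ii) of Lemma 4 gives $f(n,k)\ge2\lfloor q/2\rfloor$. This proves the general lower bound and i).

For ii), we may assume that $q$ is odd. If $q=1$, use instance i) of Lemma 4. If $q\ge3$, then $2n\ge(2k+1)q+1$ by parity, that is,
$$n\ge(3k+2)+\frac{q-3}{2}(2k+1).$$
Use instance iii) together with $(q-3)/2$ copies of instance ii).

For iii), write $n=5j+\rho$ with $0\le\rho\le4$. If $\rho\le2$, then $q=2j$ and i) applies. If $\rho=4$, then $q=2j+1$, which is attained by $j$ copies of instance ii) and one copy of instance i).

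If $\rho=3$, it remains to exclude $\tau=2j+1$. Suppose that an instance has this value. Repeat the proof of Proposition 4 with an optimal program for each core. Then $\sum_iq_i=2j+1$, and (4) gives $\sum_i\sigma_i\le1$. Some $q_i$ is odd, and (3) forces $q_i=3$. For this core, $\sigma_i=4p_i+2e_i-15\le1$ with $p_i\ge3$ and $e_i\ge2$. Hence $p_i=3$ and $e_i=2$, contradicting Lemma 5. □

### 4.2 Processors and costs

The other term in Proposition 4 is also sharp.

**Proposition 6** *For all $p\ge2$ and $k\ge2$, there is a strongly connected $k$-admissible instance with $p$ processors and $\tau=p$.*

*Proof.* Let $N=kp^3$ and $N_j=N+j$ for $j=0,\dots,p-1$. Subscripts are read modulo $p$. Take processors $u_j$ of capacity 1, with $N_j$ moves of weight $1/N_j$ from $u_j$ to $u_{j+1}$. This instance is $k$-admissible.

Suppose that an admissible program interrupts $i_j$ moves leaving $u_j$, where $\sum_ji_j=p-1$. Let $x_j$ count the moves migrated from $u_j$ so far. The capacity of $u_{j+1}$ imposes
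$$\frac{x_j}{N_j}\le\frac{x_{j+1}+i_{j+1}}{N_{j+1}}. \tag{5}$$
For $0\le j\le p-1$, define the integer $y_j=N/p+j-(i_1+\dots+i_j)$, and put $\eta_j=y_j-N_j/p$. Then $0\le y_j<N_j-i_j$ and $|\eta_j|\le p-1$. Also
$$\eta_{j+1}+i_{j+1}=\eta_j+1-1/p$$
for all $j$, where the case $j=p-1$ uses $\sum_j i_j=p-1$. Since $N/p>p(p-1)$,
$$\frac{y_j+1}{N_j}-\frac{y_{j+1}+i_{j+1}}{N_{j+1}}=\frac{(\eta_j+1)(N_{j+1}-N_j)+N_j/p}{N_jN_{j+1}}>0 .$$
Each $x_j$ increases from $0$ to $N_j-i_j$. The first time that some $x_j$ reaches $y_j+1$, inequality (5) fails. Hence $\tau\ge p$, and Proposition 2 gives equality. □

With general interruption costs $c_m\ge0$, no level of admissibility improves on the elementary fraction $1/2$.

**Proposition 7** *Every instance has an admissible program of cost at most $c(M)/2$. For each $k\ge2$, the constant $1/2$ is best possible over $k$-admissible instances, even when $c=w$.*

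*Proof.* Number the processors. Interrupt either all moves going up or all moves going down, whichever is cheaper, and apply Lemma 2.

For sharpness, take two processors of capacity $N+k-1$, with one move of weight $N$ in one direction and $N$ unit moves in the other. By Lemma 1 the instance is $k$-admissible. If the heavy move is migrated, at most $k-1$ unit moves are migrated before it and at most $k-1$ after it. So every admissible program interrupts a weight of at least $N-2k+2$ out of $2N$. Let $N$ tend to infinity. □

### 4.3 The gap of the cover formulation

The formulation in [7, Section 3.3] replaces the capacity constraints by the *source* and *target cover inequalities*. These have the form
$$\sum_{m\in A}\delta_{mm_0}+\sum_{m\in B}\delta_{m_0m}\le(|A|+|B|-1)(1-\delta_{m_0m_0}). \tag{6}$$
Here $u$ is the source or the target of $m_0$, $A\subseteq T(u)\setminus\{m_0\}$, $B\subseteq S(u)\setminus\{m_0\}$, and $A\cup B\cup\{m_0\}$ does not fit on $u$.

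**Proposition 8** *Let $Q$ be the set of points of $P^n_{\rm PLO}$ that satisfy all inequalities (6). If $P^M_{\rm PMP}$ is full-dimensional, the minimum of $\sum_m\delta_{mm}$ over $Q$ is zero. Hence, for unit costs, the largest additive gap of this relaxation over full-dimensional instances is $\lfloor n/5\rfloor+\lfloor(n+1)/5\rfloor$.*

*Proof.* Let $\delta_{mm}=0$ for all $m$, and $\delta_{mm'}=1/2$ for $m\ne m'$. This point is the midpoint of a linear order of $M$ and its reverse, so it lies in $P^n_{\rm PLO}$. By Lemma 1, every inequality (6) has $|A|+|B|\ge2$, so the point satisfies it. Now apply Proposition 5 iii). □

## 5 Complexity of improving the bound

We use the following result of Feige [4, Proposition 2.1.2]. Consider CNF formulas in which each clause involves three distinct variables and each variable occurs in five clauses. There is an $\varepsilon_0>0$ such that it is NP-hard to distinguish the satisfiable formulas of this kind from those in which every assignment falsifies at least a fraction $\varepsilon_0$ of the clauses.

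The reduction encodes a formula by assigning weighted edges to their ends, as in graph balancing [3]. The edge loads are checked by exchanges of heavy processes, which can take place only when light ones are out of the way. A related device appears in [5].

**Proposition 9** *There is an absolute constant $\varepsilon>0$ with the following property. For every fixed $k\ge2$, it is NP-hard to distinguish $\tau=0$ from $\tau\ge\varepsilon\max\{p,n/k\}$ among $k$-admissible instances with weights in $\{1,5,20\}$.*

*Proof.* Given such a formula with $\mu$ clauses, build a graph $G$ with a vertex for each literal and a vertex for each clause. Join complementary literals by an edge of weight 5, and join each clause to its three literals by edges of weight 1. Put $b_u=5$ for a literal and $b_u=2$ for a clause.

Each vertex $u$ gives two processors $u$ and $u'$, with
$$C_u=20(k+1)+b_u,\qquad C_{u'}=20k .$$
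Between them we put $k$ *heavy moves* of weight 20 in each direction. Each edge $uv$ gives two *edge moves*, $u\to v$ and $v\to u$, both with the weight of the edge. The edge moves in $E(u)$ weigh at most 20 in total. So the initial and final states are feasible, and the instance is $k$-admissible.

The graph has $11\mu/5$ vertices and $18\mu/5$ edges. Hence $p=22\mu/5$ and $n=(22k+36)\mu/5\le8k\mu$.

Suppose that the formula is satisfiable, and fix a satisfying assignment. Assign each edge of weight 5 to its false literal. For each clause, assign one of its edges to a true literal and the other two to the clause. Each vertex $u$ receives weight at most $b_u$.

Order the vertices arbitrarily. For each $u$ in turn, migrate its $2k$ heavy moves in one block, alternating directions and starting with a move $u'\to u$. For an edge $uv$ with $u$ before $v$, migrate $v\to u$ just after the block of $u$. Migrate $u\to v$ at the very beginning if the edge is assigned to $v$, and at the very end otherwise.

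During its block, $u$ holds at most $k+1$ heavy moves and one edge move for each edge assigned to it. At other times it holds $k$ heavy moves and edge moves of total weight at most 20. Processor $u'$ never holds more than $k$ moves. So $\tau=0$.

Conversely, take an admissible program with $q$ interruptions. Call a vertex $u$ *intact* if no interrupted move has source $u$ or $u'$. All but at most $q$ vertices are intact. If $u$ is intact, then $u'$ is initially full, so the first migration between them goes to $u$. Let $\theta_u$ be the time just after it. At that time $u$ holds $k+1$ heavy moves, so the edge moves it holds weigh at most $b_u$.

Let $uv$ be an edge with intact ends and $\theta_u<\theta_v$. If the move $u\to v$ is migrated after $\theta_u$, then $u$ holds it at time $\theta_u$, and we assign the edge to $u$. Otherwise $v$ holds it at time $\theta_v$, and we assign the edge to $v$. Each intact vertex $u$ thus receives weight at most $b_u$.

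For each variable whose two literals are intact, make false the literal that receives the edge of weight 5. Set the other variables arbitrarily. Consider an intact clause such that all six literals of its variables are intact. The clause receives at most two edges, so one of its edges is assigned to a literal. That literal cannot also receive the edge of weight 5, so it is true.

Each non-intact vertex excludes at most five clauses from this argument. Hence at most $5q$ clauses are false. If every assignment falsifies at least $\varepsilon_0\mu$ clauses, then
$$\tau\ge\frac{\varepsilon_0\mu}5\ge\frac{\varepsilon_0}{40}\max\{p,n/k\}. \qquad\square$$

In particular, consider maximizing the number of migrations on $k$-admissible instances. Proposition 4 achieves the ratio $1-2/(2k+1)$, which is $3/5$ in the full-dimensional case. By Proposition 9, no polynomial algorithm achieves a ratio above $1-\varepsilon/k$ unless P = NP.

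## 6 Conclusion

The local conditions that govern the dimension and several facet classes of $P^M_{\rm PMP}$ also bound the least number of interruptions. For $k$-admissible instances with $k\ge2$, the sharp fraction is $2/(2k+1)$. Propositions 4 and 5 give the exact worst case for all $n$ when $k=2$ or $k\ge5$. For $k\in\{3,4\}$ they leave an uncertainty of at most one interruption, and only when $\lfloor2n/(2k+1)\rfloor$ is odd.

Under full dimension, the cover inequalities and all inequalities valid for $P^n_{\rm PLO}$ together never certify that an interruption is needed. The instances of Lemma 4 are natural test cases in the search for facets that do.
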